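# Optimal State Deviation Memory for Consensus With a Prescribed Node Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—State deviation memory is known to be useless for the worst-case convergence of consensus once the node memory is tuned optimally. This paper asks what it is worth when the node memory is prescribed arbitrarily. The worst case is taken over connected undirected networks whose nonzero Laplacian eigenvalues lie in a given interval, and the deviation gains may have either sign. Three results are obtained. (i) For every node memory and every depth, the optimal rate is the unique solution of one scalar equation. The equation involves a minimization over at most $q-1$ real parameters, where $q$ is the number of modes of an isolated agent that are slower than the trial rate. (ii) When $q=1$, the equation is explicit. (iii) If the slow modes satisfy a mirror condition, deeper deviation memory is useless. Otherwise no finite depth is optimal. The first result also gives the exact gain margin of static state feedback for every controllable single-input discrete-time system.

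## I. Introduction

In average consensus, agents compute the mean of their initial states by repeated exchanges with their neighbours [1]. Xiao and Boyd [2] found the best constant gain for a protocol without memory. Faster protocols store past information, which is of two kinds.

*Node memory* consists of an agent's own past states. Its one-tap form is Polyak's heavy-ball method [3], which Oreshkin et al. [4] studied for distributed averaging. Yi et al. [5] proved that one tap of node memory is optimal in the worst case. *State deviation memory* consists of past differences between an agent and its neighbours. Pasolini et al. [6] used it without node memory and obtained the optimal rate for one tap. Dai et al. [7] combined the two kinds. They showed that, when all parameters are free, state deviation memory cannot improve the worst-case rate.

The worst-case results of [5], [7] rest on Tannenbaum's solution of the gain margin problem [8]; see also Wu et al. [9]. That theory lets the designer choose the poles and the order of the controller. Less is known when they are fixed. You and Xie [10] gave the exact consensusability condition for static feedback when no open-loop pole lies strictly inside the unit circle. Repnikov et al. [11] optimized the stability interval of Adams-type methods, which are schemes without node memory, assuming that the root locus does not cross the real axis. Dmitrishin and Khamitova [12] treated related problems of delayed feedback using trigonometric polynomials.

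The conclusion of [7] leaves two questions. Suppose that the node memory is not a design variable, for example because it models the inertia of the agents. What is the best rate that state deviation memory can then deliver? For which node memories does it remain useless? In general this is a fixed-order problem with both stable and unstable poles, so the results above do not settle it. The contributions are as follows.

(i) The optimal worst-case rate over all real deviation gains is characterized for every node memory and every depth (Theorem 1). The proof is an exact duality with an extremal problem for bounded analytic functions. Under a generic coprimeness condition, an extremal function yields optimal gains by an explicit formula. This also determines the gain margin of single-input static state feedback, without the restriction on the poles in [10].

(ii) If the consensus mode is the only mode of an isolated agent that is slower than a target rate, then an explicit test decides whether that rate is achievable (Theorem 2).

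(iii) The node memories for which additional deviation taps are useless are characterized. For all others, the rate improves strictly after every block of $q$ additional taps, where $q$ counts the modes slower than the limiting rate (Theorem 3).

Section II states the problem. Section III proves the duality, and Section IV derives the explicit rate and the effect of additional taps. Section V contains examples, and Section VI concludes.

## II. Problem Statement

### A. Networks

Let $\mathcal G$ be a connected undirected network of $N$ agents, with weights $a_{ij}=a_{ji}\ge0$ and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Fix $0<\alpha<\beta$. Let $\mathcal G_{[\alpha,\beta]}$ be the set of all such networks with $\alpha\le\lambda_2\le\lambda_N\le\beta$, and put

$$\gamma=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}. \tag{1}$$

For fixed $\alpha$, the map $\beta\mapsto\gamma$ is an increasing bijection from $(\alpha,\infty)$ onto $(0,1)$.

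### B. Control protocol

The agents follow the $M$-tap protocol of [7]:

$$x_i(k+1)=x_i(k)+\sum_{m=0}^M\theta_m x_i(k-m)+\sum_{m=0}^M\varepsilon_m\sum_j a_{ij}\big(x_j(k-m)-x_i(k-m)\big). \tag{2}$$

Here $\sum_m\theta_m=0$ and $x_i(-M)=\dots=x_i(0)$, so the average is preserved. The node memory $\theta_0,\dots,\theta_M$ is given, and the deviation gains $\varepsilon_0,\dots,\varepsilon_M$ are to be designed.

Unlike [7], we allow negative gains. Our lower bounds on the rate therefore also hold for nonnegative gains, but attaining them may require negative ones.

### C. Convergence rate

Let $n=M+1$. The component of (2) along a Laplacian eigenvector with eigenvalue $\lambda$ has characteristic polynomial $a(z)+\lambda b(z)$, where

$$a(z)=z^{M+1}-z^M-\sum_{m=0}^M\theta_mz^{M-m},\qquad b(z)=\sum_{m=0}^M\varepsilon_mz^{M-m}. \tag{3}$$

A node memory is thus a real monic polynomial $a$ with $a(1)=0$. Its roots are the modes of an isolated agent.

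As in [7], the rate on a network is the largest modulus of a root of $a+\lambda_ib$ over $i\ge2$. Every $\lambda\in[\alpha,\beta]$ occurs in some network of $\mathcal G_{[\alpha,\beta]}$. This leads to the following definition.

**Definition 1.** For a real monic polynomial $a$ of degree $n\ge1$, the optimal worst-case rate is

$$R(a)=\min_{b}\ \max_{\lambda\in[\alpha,\beta]}\ \max\{|z|:a(z)+\lambda b(z)=0\}, \tag{4}$$

where $b$ ranges over the real polynomials of degree at most $n-1$.

The minimum exists, because a bound on the roots of $a+\alpha b$ bounds the coefficients of $b$. For $r>0$, put $a_r(z)=r^{-n}a(rz)$. Then

$$R(a_r)=R(a)/r. \tag{5}$$

In this notation, [7, Theorem 2] says that for $M\ge1$ the least value of $R(a)$ over all node memories is $\gamma$. Our aim is to determine the whole function $R$.

## III. The Worst-Case Optimal Scheme for a Prescribed Node Memory

This section solves problem (4) by duality. We write $\mathbb D$ for the open unit disk, $\mathbb T$ for its boundary, and $H^p$ for the Hardy spaces. Zeros are counted with multiplicity.

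**Lemma 1** ($H^1$ duality [13, Theorem 8.1]). *If $K$ is a rational function without poles on $\mathbb T$, then*

$$\sup_{f\in H^\infty,\ \|f\|_\infty\le1}\left|\frac1{2\pi i}\oint_{\mathbb T}Kf\,dw\right|=\min_{\eta\in H^1}\frac1{2\pi}\int_{\mathbb T}|K+\eta|\,|dw|.$$

### A. The dual problem

Let $\chi$ be a real monic polynomial of degree $n$. Put $\chi^*(w)=w^n\chi(1/w)$, and let $q(\chi)$ be the number of roots of $\chi$ with $|z|>1$.

- We call $\chi$ *regular* if $\chi$ and $\chi^*$ have no common root. A regular polynomial has no root on $\mathbb T$.
- We call $\chi$ *mirrored* if $\chi/\chi^*$ has no pole in $\mathbb D$.

Let $\mathcal S$ be the set of holomorphic functions $g$ on $\mathbb D$ that satisfy $|g|\le1$ and are real on the real axis. It is convex, and it is compact in the topology of locally uniform convergence.

A *real Blaschke product of degree $d$* is a function $g=\pm v/v^*$, where $v$ is real and monic of degree $d$ with all roots in $\mathbb D$. It belongs to $\mathcal S$ and satisfies $g(1/w)=1/g(w)$.

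For $g\in\mathcal S$, define

$$h_g(w)=\chi^*(w)+w\chi(w)g(w),\qquad J_\chi(g)=\prod_{w\in\mathbb D:\ h_g(w)=0}|w|. \tag{6}$$

Note that $h_g(0)=1$. An empty product equals 1. The dual problem is

$$\mu(\chi)=\min_{g\in\mathcal S}J_\chi(g). \tag{7}$$

It does not depend on $\alpha$ or $\beta$.

**Lemma 2.** *The function $h_g$ has at most $q(\chi)$ zeros in $\mathbb D$, and exactly $q(\chi)$ if $\|g\|_\infty<1$. For fixed $n$, $J_\chi(g)$ is jointly continuous in $(\chi,g)$. Hence the minimum in (7) exists and $\mu$ is continuous.*

*Proof.* The rational function $w\chi/\chi^*$ has modulus one on $\mathbb T$, and $\chi^*$ has $q(\chi)$ zeros in $\mathbb D$. If $\|g\|_\infty<1$, Rouché's theorem on circles close to $\mathbb T$ gives the exact count. The general bound follows by applying Hurwitz's theorem to $h_{tg}$ as $t\uparrow1$.

Now let $(\chi_j,g_j)\to(\chi,g)$. Take $\varrho<1$ larger than the moduli of all zeros of $h_g$ in $\mathbb D$. The zeros of the approximating functions in $|w|<\varrho$ converge to those of $h_g$. Their other zeros contribute a factor in $[\varrho^n,1]$. Letting $\varrho\uparrow1$ proves continuity. ∎

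One construction is used in both directions of the duality. Suppose that $J_\chi(g)=\gamma$ and that $h=h_g$ has $d\ge1$ zeros in $\mathbb D$. Let $E$ be the real Blaschke product with these zeros, with its sign chosen so that $E(0)=\gamma$. Define

$$\varphi=\frac{\gamma-E}{1-\gamma E},\qquad \ell=\frac{\alpha+\beta}2-\frac{\beta-\alpha}4\Big(\varphi+\frac1\varphi\Big). \tag{8}$$

Then $\varphi$ is a real Blaschke product of degree $d$ with $\varphi(0)=0$. On $\mathbb T$, the function $\ell$ takes its values in $[\alpha,\beta]$. It plays the role of a frequency-dependent eigenvalue.

Since $\gamma+1/\gamma=2(\beta+\alpha)/(\beta-\alpha)$, we have

$$Q:=\varphi\ell=\frac{\beta-\alpha}{4\gamma}(\varphi-\gamma)(1-\gamma\varphi). \tag{9}$$

The zeros of $Q$ in $\overline{\mathbb D}$, like those of $\varphi-\gamma$, are exactly the zeros of $h$ in $\mathbb D$.

### B. The lower bound

**Lemma 3.** *If $R(\chi)<1$, then $\mu(\chi)>\gamma$.*

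*Proof.* Choose $b$ such that all roots of $\chi+\lambda b$ lie in $\mathbb D$ for every $\lambda\in[\alpha,\beta]$. Suppose that $J_\chi(g)\le\gamma$ for some $g\in\mathcal S$. After decreasing $\beta$, we may assume that $J_\chi(g)=\gamma$ and use (8) and (9).

Put $B(w)=w^nb(1/w)$, so that $B(0)=0$. The functions

$$U=\frac{\varphi}{w}(\chi^*+\ell B)=\frac\varphi w\chi^*+Q\frac Bw,\qquad V=\varphi(\chi+\ell b)=\varphi\chi+Qb$$

are holomorphic on $\overline{\mathbb D}$.

On $\mathbb T$, deform $\ell$ linearly to the constant $\alpha$. Its values stay in $[\alpha,\beta]$, so $\chi+\ell b$ never vanishes on $\mathbb T$ during the deformation. Its winding number is therefore $n$. Moreover,

$$\chi^*+\ell B=w^n\,\overline{\chi+\ell b}\quad\text{on }\mathbb T.$$

Hence $|U|=|V|>0$ on $\mathbb T$, the function $U$ has $d-1$ zeros in $\mathbb D$, and $V$ has $d+n$.

In particular, $U+gV$ is not identically zero. By Rouché's theorem, $U(w)+t\,g(tw)V(w)$ has $d-1$ zeros in $\mathbb D$ for $0<t<1$. By Hurwitz's theorem, $U+gV$ has at most $d-1$. However,

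$$U+gV=\frac\varphi w\,h+Q\Big(\frac Bw+gb\Big)$$

vanishes at all $d$ zeros of $h$ in $\mathbb D$. This is a contradiction. ∎

### C. The optimal gains

Given $g$, write $h=h_g$. Let $W_0$ be the sum of the principal parts of $-\chi^*/h$ at its poles in $\mathbb D$, and put

$$W(w)=W_0(w)+W_0(1/w)-W_0(0). \tag{10}$$

This rational function has real coefficients and no poles on $\mathbb T$. It is real on $\mathbb T$ and satisfies $W(1/w)=W(w)$ and $W(0)=0$.

The next lemma describes the minimizers in (7). Its second step is the classical argument for extremal problems with rational kernels [13], [14].

**Lemma 4.** *Let $\chi$ be regular, let $q=q(\chi)$, and let $g$ be a local minimizer of $J_\chi$ on $\mathcal S$ with $J_\chi(g)<1$. Then:*

*(a) $g$ is a real Blaschke product of degree at most $q-1$;*

*(b) $W\ge0$ on $\mathbb T$, and with $D=W/(wg)$, the function $D-\chi/h$ is holomorphic in $\mathbb D$;*

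*(c) $h$ has exactly $q$ zeros in $\mathbb D$.*

*Proof.* Let $w_1,\dots,w_d$ be the zeros of $h$ in $\mathbb D$, so that $1\le d\le q$. Choose a circle $C=\{|w|=\varrho\}$, with $\varrho<1$, that encloses them.

*Step 1: the first variation.* For $f\in H^\infty$, define

$$\Lambda(f)=\frac1{2\pi i}\oint_C\frac{\chi f}{h}\,dw .$$

Take $f\in\mathcal S$ and put $g_s=g+s(f-g)$. For small $s\ge0$, the function $h_{g_s}$ has $d$ zeros inside $C$. Let $P(s)$ be the product of their moduli. Jensen's formula gives

$$\log P(s)=d\log\varrho-\frac1{2\pi}\int_0^{2\pi}\log|h_{g_s}(\varrho e^{it})|\,dt. \tag{11}$$

Thus $(\log P)'(0)=-\Lambda(f-g)$. For small $s$ we have $P(s)\ge J_\chi(g_s)\ge J_\chi(g)=P(0)$. It follows that $\Lambda(f)\le\Lambda(g)$.

For an arbitrary $f$ in the unit ball of $H^\infty$, apply this inequality to $\frac12\big(f(w)+\overline{f(\bar w)}\big)\in\mathcal S$. The result is $\operatorname{Re}\Lambda(f)\le\Lambda(g)$. Hence $\Lambda(g)$ is the norm of $\Lambda$ on $H^\infty$.

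*Step 2: proof of (a) and (b).* Regularity implies $\chi(w_i)\ne0$. So the sum $K$ of the principal parts of $\chi/h$ in $\mathbb D$ is nonzero. By Lemma 1 there is a function $D=K+\eta$, with $\eta\in H^1$, such that

$$\frac1{2\pi}\int_{\mathbb T}wgD\,|dw|=\Lambda(g)=\frac1{2\pi}\int_{\mathbb T}|D|\,|dw|.$$

Since $|g|\le1$, this forces $wgD=|D|$ almost everywhere on $\mathbb T$. Put $u(w)=\prod_i(w-w_i)$. Then $uD$ is a nonzero element of $H^1$, so $D\ne0$ almost everywhere. Therefore $g$ is inner.

In $\mathbb D$, the function $wgD$ has the same principal parts as $wg\chi/h=1-\chi^*/h$. Hence $wgD-W$ belongs to $H^1$. It is real on $\mathbb T$ and vanishes at $0$, so it is identically zero. This proves (b).

By the symmetry $W(1/w)=W(w)$, the function $W$ has no more zeros than poles in $\mathbb D$. So the rational function $uW$ has at most $d$ zeros there. Its inner factor is a Blaschke product of degree at most $d$. Since $uW=wg\cdot uD$, the inner function $wg$ divides that factor. This proves (a).

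*Step 3: proof of (c).* Put $G=-w\chi g/\chi^*$. This is a nonconstant rational function of modulus one on $\mathbb T$, and $h_{tg}=\chi^*(1-tG)$. We claim that

$$\omega\in\mathbb T,\ G(\omega)=1\quad\Longrightarrow\quad |G|<1\text{ at all points of }\mathbb D\text{ near }\omega. \tag{12}$$

Fix such an $\omega$, and for $s>0$ put

$$H(w)=\frac12\Big(\frac{\omega+w}{\omega-w}+\frac{\bar\omega+w}{\bar\omega-w}\Big),\qquad \tilde g_s=g\,\frac{1-sH}{1+sH}.$$

Since $\operatorname{Re}H>0$ in $\mathbb D$, we have $\tilde g_s\in\mathcal S$. Also $\tilde g_s\to g$ as $s\downarrow0$.

The function $y=1/H$ is a local coordinate at $\omega$, in which $\mathbb D$ corresponds to $\operatorname{Re}y>0$. Write

$$\frac{G-1}{G+1}=\tau y^m\big(1+O(y)\big),\qquad \tau\neq0,\quad m\ge1.$$

If $m=1$, then $\tau$ is real, because both $y$ and the left side are imaginary on $\mathbb T$. Near $\omega$, the equation $h_{\tilde g_s}=0$ reads

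$$\tau y^{m+1}\big(1+O(y)\big)=s.$$

It has a solution asymptotic to each of the $m+1$ values of $(s/\tau)^{1/(m+1)}$.

Suppose that $m\ge2$, or that $m=1$ and $\tau>0$. Then one of these values has positive real part. So $h_{\tilde g_s}$ has a zero near $\omega$ with modulus at most $1-c_1\sqrt s$, for some constant $c_1>0$. By Jensen's formula, the product of the moduli of its zeros inside $C$ is $J_\chi(g)(1+O(s))$. Hence $J_\chi(\tilde g_s)<J_\chi(g)$ for small $s$, contrary to local minimality.

It follows that $m=1$ and $\tau<0$. Thus $(G-1)/(G+1)$ has negative real part in $\mathbb D$ near $\omega$, which is (12).

For $0<t<1$, the function $h_{tg}$ has exactly $q$ zeros in $\mathbb D$. Any of them that is close to $\mathbb T$ satisfies $G=1/t>1$. By (12), these zeros cannot accumulate on $\mathbb T$ as $t\uparrow1$. Hurwitz's theorem now gives $d=q$. ∎

**Lemma 5.** *Let $\chi$ be regular. Suppose that $g$ satisfies (a)–(c) and $J_\chi(g)=\gamma$. Put $c=\gamma/(1-\gamma^2)$. Then*

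$$b=\frac{c\,(1-\varphi^2)Dh-\varphi\chi}{Q} \tag{13}$$

*is a real polynomial of degree at most $n-1$. For every $\lambda\in[\alpha,\beta]$, all roots of $\chi+\lambda b$ lie in $\overline{\mathbb D}$.*

*Proof.* The function $b$ is rational with real coefficients. We have the reflection identities

$$\varphi(1/w)=\frac1\varphi,\qquad Q(1/w)=\frac Q{\varphi^2},\qquad D(1/w)=wgW,\qquad w^nh(1/w)=\frac h{wg}.$$

They give

$$B(w):=w^nb(1/w)=\frac{c\,(\varphi^2-1)Wh-\varphi\chi^*}{Q}. \tag{14}$$

By (a) and (b), the numerators in (13) and (14) are holomorphic on $\overline{\mathbb D}$.

Write $f_1\equiv f_2$ if $(f_1-f_2)/h$ is holomorphic in $\mathbb D$. Then

$$\varphi\equiv\gamma,\qquad Dh\equiv\chi,\qquad Wh\equiv wg\chi\equiv-\chi^*.$$

Since $c(1-\gamma^2)=\gamma$, both numerators are $\equiv0$. Therefore neither $b$ nor $B$ has a pole in $\overline{\mathbb D}$. Also $B(0)=0$, because $W(0)=\varphi(0)=0$. So $b$ has no finite pole and is $O(z^{n-1})$ at infinity. This proves the first assertion.

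Now fix $\lambda\in(\alpha,\beta)$. For $\delta\ge0$, put

$$F_\delta=Q\,(\chi^*+\lambda B)+\delta(\varphi^2-1)\chi^*.$$

On $\mathbb T$, write $\varphi=e^{i\psi}$. By (14),

$$F_\delta=\varphi\chi^*\,\big[\ell-\lambda+iX\sin\psi\big],\qquad X=2\lambda cW\frac h{\chi^*}+2\delta. \tag{15}$$

On $\mathbb T$ we have $W\ge0$ and $|h/\chi^*-1|=1$. Hence $\operatorname{Re}X>0$ when $\delta>0$.

The bracket in (15) cannot vanish as long as $\operatorname{Re}X>0$. Indeed, its imaginary part vanishes only if $\sin\psi=0$, and then the bracket equals $\alpha-\lambda$ or $\beta-\lambda$. We may therefore deform $X$ linearly to the constant $(\beta-\alpha)/2$ without changing the winding number. The bracket becomes

$$\frac{\alpha+\beta}2-\lambda-\frac{\beta-\alpha}2\,\bar\varphi .$$

By (c), $\varphi$ has degree $q$, so this function has winding number $-q$. The factors $\varphi$ and $\chi^*$ each have winding number $q$. Thus $F_\delta$ has exactly $q$ zeros in $\mathbb D$ for every $\delta>0$.

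By Hurwitz's theorem, $F_0=Q(\chi^*+\lambda B)$ has at most $q$ zeros in $\mathbb D$. The factor $Q$ already has $q$, so $\chi^*+\lambda B$ has none. Equivalently, all roots of $\chi+\lambda b$ lie in $\overline{\mathbb D}$. The cases $\lambda=\alpha$ and $\lambda=\beta$ follow by continuity. ∎

### D. The optimal rate

**Theorem 1.** *Let $a$ be a real monic polynomial of degree $n=M+1$. Let $r>0$ and $\chi=a_r$.*

*(i) $R(a)\le r$ if and only if $\mu(\chi)\ge\gamma$, and $R(a)<r$ if and only if $\mu(\chi)>\gamma$. In particular, for every node memory $a$, the optimal worst-case rate of (2) on $\mathcal G_{[\alpha,\beta]}$ is the unique positive solution of*

$$\mu(a_r)=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}. \tag{16}$$

*(ii) If $\chi$ is mirrored, then $J_\chi$ is constant. Otherwise every minimizer in (7) is a real Blaschke product of degree at most $q(\chi)-1$.*

*(iii) Let $\chi$ be regular. Every local minimizer of $J_\chi$ on $\mathcal S$ with value less than 1 is a global minimizer. If also $r=R(a)$, then optimal gains are $\varepsilon_m=r^{m+1}b_m$, where $\sum_mb_mz^{M-m}$ is the polynomial (13) built from a minimizer.*

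*Proof.* (i) By (5), it suffices to compare $R(\chi)$ with 1. Lemma 3 shows that $R(\chi)<1$ implies $\mu(\chi)>\gamma$. If $R(\chi)\le1$, then $R(\chi_t)<1$ for all $t>1$. Letting $t\downarrow1$ and using Lemma 2 gives $\mu(\chi)\ge\gamma$.

Conversely, let $\mu(\chi)\ge\gamma$, and assume first that $\chi$ is regular. If $q(\chi)=0$, take $b=0$. Otherwise $\mu(\chi)\le J_\chi(0)<1$, and we may increase $\beta$ until $\gamma=\mu(\chi)$. Lemmas 4 and 5, applied to a minimizer, give $R(\chi)\le1$.

For general $\chi$, the polynomial $\chi_t$ is regular unless $t^2$ is a product of two roots of $\chi$, possibly equal. Choose $\beta_j\uparrow\beta$ with $\alpha<\beta_j<\beta$, and let $\gamma_j<\gamma$ be the corresponding values of (1). By continuity there are $t_j\to1$ such that $\chi_{t_j}$ is regular and $\mu(\chi_{t_j})\ge\gamma_j$.

The regular case gives polynomials $b^{(j)}$ such that $\chi_{t_j}+\lambda b^{(j)}$ has all roots in $\overline{\mathbb D}$ for $\lambda\in[\alpha,\beta_j]$. Taking $\lambda=\alpha$ shows that the $b^{(j)}$ are bounded. Any limit point proves $R(\chi)\le1$.

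If $\mu(\chi)>\gamma$, then $\mu(\chi_t)\ge\gamma$ for some $t<1$, and so $R(\chi)\le t<1$. This proves both equivalences.

Finally, let $a(1)=0$. For $r<1$ we have $\mu(a_r)\le J_{a_r}(0)\le r$, so $R(a)\ge\gamma>0$. The two equivalences now show that (16) holds exactly when $r=R(a)$.

(ii) Write $\chi=fp$, where $f$ is the monic greatest common divisor of $\chi$ and $\chi^*$. The roots of $f$ are invariant under $z\mapsto1/z$, so $f^*=\pm f$. The polynomial $p$ is regular, and

$$h_g=f^*\,(p^*\pm wpg).$$

Hence $J_\chi(g)$ is a fixed positive multiple of $J_p(\pm g)$.

The polynomial $\chi$ is mirrored exactly when $q(p)=0$, and then $J_p$ is identically 1. Otherwise $\mu(p)\le J_p(0)<1$, and Lemma 4(a) applies to $p$, with $q(p)\le q(\chi)$.

(iii) Let $g$ be a local minimizer with $J_\chi(g)<1$. Choose $\beta$ so that $\gamma=J_\chi(g)$. Lemmas 4 and 5 give $R(\chi)\le1$ for this interval, so $\mu(\chi)\ge J_\chi(g)$ by (i). The last assertion follows from $\mu(\chi)=\gamma$, Lemmas 4 and 5, and the scaling $z\mapsto rz$. ∎

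**Remark 1.** Problem (4) has $M+1$ variables and a continuum of root constraints. By (ii), when $q=q(a_r)\ge1$, problem (7) reduces to a choice of sign and at most $q-1$ real parameters. This number does not grow when deviation taps are appended.

**Corollary 1.** *Let $(A,\mathbf b)$ be a real controllable single-input pair, and let $\mu=\mu(\det(zI-A))$. There is a constant row vector $\mathbf k$ such that $A-\lambda\mathbf b\mathbf k$ is Schur stable for all $\lambda\in[\alpha,\beta]$ if and only if*

$$\frac\beta\alpha<\Big(\frac{1+\mu}{1-\mu}\Big)^2. \tag{17}$$

*The right side is read as $+\infty$ when $\mu=1$.*

*Proof.* We have

$$\det(zI-A+\lambda\mathbf b\mathbf k)=\det(zI-A)+\lambda\,\mathbf k\operatorname{adj}(zI-A)\mathbf b.$$

By controllability, the coefficient of $\lambda$ ranges over all real polynomials of degree at most $n-1$. Apply Theorem 1(i) with $r=1$, and note that (17) is equivalent to $\gamma<\mu$. ∎

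**Remark 2.** Let $\mathcal M>1$ be the product of the moduli of the unstable eigenvalues of $A$. You and Xie [10] obtain the threshold $(\mathcal M+1)/(\mathcal M-1)$ for $\beta/\alpha$ when $A$ has no eigenvalue in $\mathbb D$. Tannenbaum's theory [8] gives the square of this number for dynamic feedback, which corresponds to the single trial function $g=0$ in (7). Corollary 1 gives the static threshold for every location of the eigenvalues. It depends on the stable eigenvalues as well.

## IV. An Explicit Rate and the Effect of Additional Taps

This section first solves the dual problem when $q=1$. It then decides when deeper deviation memory helps.

**Theorem 2.** *Let $a$ be a node memory of degree $M+1$, and let $0<r<1$. Assume that all roots of $a(z)/(z-1)$ have modulus at most $r$. Then $R(a)\le r$ if and only if*

$$r\ge\gamma\qquad\text{and}\qquad |a(\gamma r)|\le\gamma^M|a(r/\gamma)|. \tag{18}$$

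*In particular, if all roots of $a(z)/(z-1)$ have modulus at most $\gamma$, then $R(a)$ is the smallest solution in $[\gamma,1)$ of*

$$|a(\gamma r)|=\gamma^M|a(r/\gamma)|. \tag{19}$$

*Proof.* Put $\chi=a_r$, so that $q(\chi)=1$. The second condition in (18) is equivalent to $\gamma|\chi(\gamma)|\le|\chi^*(\gamma)|$.

For a constant $t\in(-1,1)$, the function $h_t$ has exactly one zero $w(t)$ in $\mathbb D$. This zero is real, nonzero and continuous in $t$. Since $w(0)=r$, it is positive.

If some $h_g$ has a zero $x$ in $\mathbb D$, then $x$ is unique and hence real. It is also a zero of $h_t$ for $t=g(x)\in[-1,1]$. By the continuity of $J_\chi$, it follows that

$$\mu(\chi)=\inf_{|t|<1}w(t)\le r.$$

Suppose that $\mu(\chi)\ge\gamma$. Then $r\ge\gamma$. No $h_t$ with $|t|\le1$ vanishes on $[0,\gamma)$, so $|\chi^*(x)|>x|\chi(x)|$ there. Letting $x\uparrow\gamma$ gives (18).

Suppose instead that $\mu(\chi)<\gamma\le r$. Then $\gamma=w(t)$ for some $|t|<1$. We have $\chi(\gamma)\neq0$, since otherwise $\gamma$ would be a zero of every $h_t$ and $\mu(\chi)$ would equal $\gamma$. Therefore

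$$|\chi^*(\gamma)|=|t|\gamma|\chi(\gamma)|<\gamma|\chi(\gamma)|,$$

and (18) fails. Theorem 1(i) now gives the first assertion.

For the second, note that $\mu(a)=1$, so $\gamma\le R(a)<1$. Thus $R(a)$ is the least $r\in[\gamma,1)$ satisfying (18). Equality holds there by continuity if $R(a)>\gamma$, and because $a(1)=0$ if $R(a)=\gamma$. ∎

**Remark 3.** A one-tap node memory has $\theta_0=-\theta_1=\vartheta$, and all other $\theta_m$ are zero. With $M\ge1$ deviation taps, $a(z)=z^{M-1}(z-1)(z-\vartheta)$. For $|\vartheta|\le\gamma$, equation (19) becomes

$$(r-\gamma)(r-\gamma\vartheta)=\gamma^M(1-\gamma r)\,|\gamma r-\vartheta|. \tag{20}$$

The value $\vartheta=\gamma^2$ gives $r=\gamma$, as in [5], [7]. The value $\vartheta=0$ gives $r=\gamma(1+\gamma^M)/(1+\gamma^{M+2})$. For $M=1$ this is the rate $(\beta-\alpha)/(\beta+3\alpha)$ of [6].

Now let the node memory be arbitrary again. Appending $j$ deviation taps without changing the node memory replaces $a$ by $z^ja$. Write $R_j=R(z^ja)$, and define $r_\infty$ by

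$$\Pi(r_\infty)=\gamma,\qquad\text{where}\quad \Pi(r)=\prod_{a(\zeta)=0,\ |\zeta|>r}\frac r{|\zeta|}. \tag{21}$$

The function $\Pi$ is continuous and increases strictly from 0 until it reaches 1. So $r_\infty$ is well defined. It is the rate given by the gain margin theory of [8] for controllers of unrestricted order.

**Theorem 3.** *Let $a$ be any node memory, and let $q$ be the number of its roots with modulus greater than $r_\infty$. The sequence $R_j$ is nonincreasing and converges to $r_\infty$. Moreover:*

*(i) Suppose that for every root $\zeta$ of $a$ with $|\zeta|>r_\infty$, the point $r_\infty^2/\zeta$ is a root of at least the same multiplicity. Then $R_j=r_\infty$ for all $j\ge0$.*

*(ii) Otherwise, $r_\infty<R_{j+q}<R_j$ for all $j\ge0$.*

*Proof.* Multiplying $a$ and $b$ by $z$ shows that $R_{j+1}\le R_j$. Since $(z^j\chi)^*=\chi^*$, we have

$$\mu(z^j\chi)=\min_{g\in\mathcal S}J_\chi(w^jg)\le J_\chi(0). \tag{22}$$

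Also $|w^jg|\le|w|^j$, so Lemma 2 gives $\mu(z^j\chi)\to J_\chi(0)$ as $j\to\infty$. For $\chi=a_r$, this limit is $\Pi(r)$. By Theorem 1(i), $R_j\ge r_\infty$ for all $j$, and every $r>r_\infty$ satisfies $R_j\le r$ for large $j$. This proves convergence.

The hypothesis of (i) says that $a_{r_\infty}$ is mirrored. In that case $J_{a_{r_\infty}}$ is identically $\gamma$, by Theorem 1(ii). Equations (22) and (16) give $R_j=r_\infty$.

In case (ii), the polynomial $z^ja_{r_\infty}$ is not mirrored. By Theorem 1(ii), $g=0$ is not a minimizer for it. Hence $\mu(z^ja_{r_\infty})<\gamma$, and $R_j>r_\infty$ for every $j$.

Now put $r=R_j$ and $\chi=z^ja_r$. Then $q(\chi)\le q$ and

$$\mu(\chi)=\gamma<\Pi(r)=J_\chi(0).$$

So $J_\chi$ is not constant, and all its minimizers are Blaschke products of degree less than $q$. None of them has the form $w^qg$ with $g\in\mathcal S$. Since the minimum in (22) is attained, $\mu(z^q\chi)>\gamma$. Theorem 1(i) gives $R_{j+q}<r$. ∎

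**Remark 4.** Among one-tap node memories with $|\vartheta|<1$, case (i) occurs only for $\vartheta=\gamma^2$. Indeed, $r_\infty<1$, so the root 1 requires $\vartheta=r_\infty^2$, and then (21) gives $r_\infty=\gamma$. Within this family, the uselessness of deeper deviation memory found in [7] therefore occurs at exactly one value of the momentum. At every other value, no finite depth is optimal.

## V. Numerical Examples

The following examples illustrate the theorems. The rates are evaluated from exact formulas.

**Example 1.** Let $\alpha=1$ and $\beta=9$, so that $\gamma=1/2$. Table I lists the rates given by (20). Deviation memory compensates for momentum that is too small and for momentum that is too large.

*Table I. Optimal worst-case rate with momentum $\vartheta$ and $M$ deviation taps.*

| | $M=1$ | $M=2$ | $M=3$ | $M=4$ | $M\to\infty$ |
|---|---|---|---|---|---|
| $\vartheta=0$ | 0.6667 | 0.5882 | 0.5455 | 0.5231 | 0.5 |
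| $\vartheta=1/8$ | 0.6144 | 0.5560 | 0.5275 | 0.5136 | 0.5 |
| $\vartheta=1/4$ | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| $\vartheta=1/2$ | 0.6488 | 0.6000 | 0.5628 | 0.5369 | 0.5 |

**Example 2.** This example has two slow modes and one fast mode, so it is covered by neither Theorem 2 nor [10]. Keep $[\alpha,\beta]=[1,9]$, and let $a(z)=z(z-1)(z-\vartheta)$ with $2/3<\vartheta<1$. We show that $R(a)$ is the positive root $r$ of

$$11r^2+(1+\vartheta)r-9\vartheta=0. \tag{23}$$

The left side is positive at $r=\vartheta$, so $r<\vartheta$. Put $s=(1+\vartheta)/r$. Then

$$\chi=a_r=z\Big(z^2-sz+\frac{11+s}9\Big).$$

Both nonzero roots exceed 1. Hence $s>2$ and $\chi(1)>0$, which gives $s<5/2$.

For the lower bound, take

$$\sigma=s-\tfrac32,\qquad g=\frac{w-\sigma}{1-\sigma w},\qquad u(w)=w^2-\frac{4s-1}6\,w+\frac12.$$

Direct expansion gives $(1-\sigma w)h_g=2(1+w)\,u\,u^*$. Both roots of $u$ lie in $\mathbb D$, so $J_\chi(g)=1/2=\gamma$. By Theorem 1(i), $R(a)\ge r$.

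For the upper bound, take

$$\varepsilon_0=\frac{1+\vartheta+r}9,\qquad\varepsilon_1=-\frac{\vartheta+r^2}9,\qquad\varepsilon_2=-\frac{r^3}9.$$

With $t=\lambda/9$, the scaled characteristic polynomial is

$$(1-t)\chi+t(z-1)(z+1)^2=:z^3+c_2z^2+c_1z+c_0.$$

For $1/9<t<1$, it is positive at $1$ and negative at $-1$. Also $|c_0|<1$ and

$$1-c_0^2-c_1+c_0c_2=(2+s)(1-t)\big(t-\tfrac19\big)>0.$$

By the Jury test, its roots lie in $\mathbb D$. Continuity at the endpoints gives $R(a)\le r$.

For $\vartheta=0.8$, equation (23) gives $R(a)\approx0.731$. Without deviation memory the rate is at least $\sqrt{0.8}\approx0.894$. With increasing depth it tends to $r_\infty=\sqrt{0.4}\approx0.632$.

**Example 3.** The block length $q$ in Theorem 3(ii) cannot be reduced in general. Let $a(z)=z^q-1$, and define $r$ by $r^q=(\beta-\alpha)/(\beta+\alpha)$. The constant $b=2/(\alpha+\beta)$ shows that $R_0\le r$.

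For $\chi=z^{q-1}a_r$ and $g=1$, we have

$$h_g=1-(\gamma+1/\gamma)w^q+w^{2q}.$$

Its zeros in $\mathbb D$ are the solutions of $w^q=\gamma$. So $J_\chi(g)=\gamma$, and $R_{q-1}\ge r$. Thus $R_0=\dots=R_{q-1}>R_q$.

## VI. Conclusion

The best worst-case rate achievable with real state deviation gains has been characterized for every prescribed node memory. The answer is an exact duality with an extremal problem over Blaschke products, whose degree is bounded in terms of the number of slow modes. With one slow mode the answer is explicit; with more it remains a finite-dimensional minimization in general. Additional deviation taps are useless at every depth exactly when each slow mode is paired with its mirror image in the circle of radius $r_\infty$. The same duality gives the gain margin of single-input static state feedback. All results concern the full interval $[\alpha,\beta]$. On one known network, gaps in the spectrum may allow a faster rate.
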